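# CUPID: Clustering of High-Dimensional Gaussian Mixtures Masked by Their Covariance and Its Phase Transitions

Claude

*Autonomous unpublished manuscript*

In high-dimensional clustering, a bound on the condition number of the within-class covariance matrix is usually treated as a regularity condition that affects only constants. We show that, for Gaussian mixtures with $s$-sparse discriminant vectors, it determines the power of $s$ in the sample size needed for efficient clustering. For every configuration of $K$ classes and every condition number $\kappa$ we identify an explicit integer $\alpha$. A polynomial-time procedure, called CUPID, attains excess mis-clustering error of order $s\log p/n$ once $n\gtrsim s^\alpha\log p$, and a statistical query lower bound has the same exponent. The exponent jumps only when a principal ratio of total to within-class variance crosses $\kappa$. If $j$ of these ratios exceed $\kappa$, its largest possible value is $2\lfloor K/(j+1)\rfloor$.

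For two classes we also resolve the critical window. Finally, exponents above two require a covariance matched to the relevant variables: when $s\le p^{1/3-\eta}$, for every covariance matrix in the model almost all supports need only $n\gtrsim s^2\log p$.

*Keywords and phrases:* Gaussian mixture model; Sparse discriminant vector; Condition number; Phase transition; Statistical queries.

## 1. Introduction

Sparsity makes it possible to cluster observations whose dimension far exceeds the sample size. A standard model for this problem is

$$\mathbb P(Y=k)=\omega_k,\qquad Z\mid Y=k\sim N_p(\mu_k,\Sigma),\qquad k=1,\dots,K.\tag{1.1}$$

Here $K\ge2$ is fixed and known, the parameters are unknown, and we observe $n$ independent copies of $Z$ without labels. The mis-clustering error of a rule $G$ is $R(G)=\min_\pi\mathbb P(G(Z)\ne\pi(Y))$, the minimum being over permutations. Its smallest value $R_{\rm opt}$ is attained by Fisher's rule, which uses the discriminant vectors $\beta_k=\Sigma^{-1}(\mu_k-\mu_1)$. We assume that these vanish outside a set $S$ of at most $s$ coordinates, and that

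$$M^{-1}\le\lambda_{\min}(\Sigma)\le\lambda_{\max}(\Sigma)\le M,\qquad \kappa:=M^2.\tag{1.2}$$

Cai, Ma and Zhang [4] showed, for two classes, that their EM procedure CHIME attains the minimax excess error $s\log p/n$. They require a Mahalanobis distance $\Delta$ above a constant depending on $M$, and a good starting point, which they obtain when $n\gg s^{12}\log p$. They leave the optimal sample size open.

In that analysis $M$ enters only through constants. We ask whether it is really so harmless. *Which arrangements of clusters can a covariance matrix of condition number $\kappa$ conceal from an efficient algorithm, and at what cost in observations?*

Separation between classes inflates the variance of $Z$ in some directions. A small within-class variance in the same directions can cancel the inflation, but (1.2) limits the cancellation to a factor $\kappa$. This limit turns out to be an exact computational threshold. For two classes with weights $1-\omega$ and $\omega$, the sample size is $s^\alpha$ up to a factor $\log p$, where

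$$\alpha=\begin{cases}2,&1+\omega(1-\omega)\Delta^2>\kappa,\\ 3,&1+\omega(1-\omega)\Delta^2\le\kappa,\ \ \omega\ne1/2,\\ 4,&1+\omega(1-\omega)\Delta^2\le\kappa,\ \ \omega=1/2.\end{cases}\tag{1.3}$$

Sufficiency refers to a polynomial-time procedure, and necessity to statistical query algorithms. The transition is purely computational, since exhaustive search succeeds on both sides with $n\gtrsim s\log p$.

With more classes, some directions can be masked while others cannot, and a direction that has been found can help to expose the rest. We determine the exponent for every configuration and every $\kappa$. The worst cases are parallel copies of a Gauss–Hermite quadrature rule. For six classes, the worst exponent falls through $12,6,4,2$ as zero, one, two or three directions cross the threshold. For three or more classes with affinely independent means the exponent never exceeds 3, and one direction above the threshold brings it down to 2.

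Several earlier results are close to ours. For two balanced classes, [1] obtained consistency with about $s^6\log p$ observations. For identity covariance, [14] gave an efficient algorithm and a low-degree lower bound with exponent 2, and [10] proved statistical query bounds with that exponent. For detecting a sparse mean difference under unknown covariance, [17] gave coordinatewise tests using $s^3\log p$ or $s^4\log p$ observations, and used variance cancellation in information-theoretic lower bounds. The dense two-class problem is studied in [7]. Hiding a quadrature rule in an unknown direction is due to [8], and [9, Section 11.4] shows that cumulants up to order $2K$ reveal the span of the means. Conditioning on directions already found is the idea behind the generative leap exponent for multi-index regression [5], of which our exponent is a relative. These works make the extreme values 2 and $2K$ plausible. We know of no earlier result on the transition in $\kappa$, or on the exact exponent of a given configuration.

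Section 2 describes the procedure, and Section 3 states the upper and lower bounds. Section 4 treats the critical window for two classes. Section 5 considers covariances that are not matched to the support. All proofs are in Section 6.

## 2. Methodology

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_1,\|\cdot\|_\infty$ for the usual vector norms. For matrices, $|\cdot|_1$ and $|\cdot|_\infty$ are entrywise norms. The coordinate vectors are $e_j$, and $P_W$ is the orthogonal projection onto $W$. Throughout, $p\ge2$, and $c,C$ are positive constants that do not depend on $n,p,s$.

### 2.1. The configuration of a mixture

A *configuration* $\nu$ consists of positive weights $\omega_k$ summing to one and distinct points $a_1,\dots,a_K$ that span $\mathbb R^r$ and satisfy $\sum_k\omega_ka_k=0$. Thus $r\le K-1$. Put $\Lambda=\mathbb E\,a_Ya_Y^\top$, with eigenvalues $\rho_1\ge\dots\ge\rho_r>0$.

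Let $\mu=\mathbb EZ$. The mixture (1.1) has configuration $\nu$ if, for some $p\times r$ matrix $B$,

$$B^\top\Sigma B=I,\qquad \mu_k-\mu=\Sigma Ba_k .$$

Every mixture with distinct means has a configuration, unique up to rotation. The range $\mathcal B$ of $B$ is the span of the discriminant vectors. The vector $X=B^\top(Z-\mu)$ is $a_Y$ plus independent standard normal noise, so the numbers $1+\rho_i$ are the principal ratios of total to within-class variance.

With $A=B^\top\Sigma$ and $T=\operatorname{Cov}(Z)$, we have

$$\begin{gathered}AB=I,\qquad T=\Sigma+A^\top\Lambda A,\qquad TB=A^\top(I+\Lambda),\\ \|A\|\le M^{1/2},\qquad M^{-1/2}\|y\|\le\|By\|\le M^{1/2}\|y\|.\end{gathered}\tag{2.1}$$

Let $\mathcal C_m$ and $\mathcal K_m$ be the $m$th cumulant tensors of $Z$ and $a_Y$. For $m\ge3$ the Gaussian noise contributes nothing, so $\mathcal C_m(x_1,\dots,x_m)=\mathcal K_m(Ax_1,\dots,Ax_m)$. Hence, for any tuple $\mathbf x=(x_2,\dots,x_m)$,

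$$b(\mathbf x):=T^{-1}\mathcal C_m(\cdot,\mathbf x)=B(I+\Lambda)^{-1}\mathcal K_m(\cdot,Ax_2,\dots,Ax_m)\in\mathcal B.\tag{2.2}$$

This is a cumulant form of the identity underlying non-Gaussian component analysis [2]. Every $b(\mathbf x)$ is supported on $S$, so it can be estimated directly by the linear program of [3].

### 2.2. A clustering procedure based on cumulants

Fix a tuning constant $L$ and set

$$\lambda=L\sqrt{\log p/n},\qquad\tau=\sqrt s\,\lambda .$$

Split the sample into $3K$ folds of equal size. On each fold, $\hat T$ denotes the sample covariance matrix.

Cumulants are estimated through Good's formula [12]. For $m\ge2$ take independent copies $Z_1,\dots,Z_m$ and put $\tilde Z=\sum_le^{2\pi\mathrm il/m}Z_l$. The cumulants of $\tilde Z$ of order below $m$ vanish, and its $m$th cumulant is $m\,\mathcal C_m$. Therefore

$$\mathcal C_m(x_1,\dots,x_m)=\mathbb E\,\operatorname{Re}\frac1m\prod_{i=1}^m x_i^\top\tilde Z.\tag{2.3}$$

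We evaluate the variable in (2.3) on disjoint $m$-tuples of a fold, average within $\lceil L\log p\rceil$ equal blocks, and let $\hat{\mathcal C}_m$ be the median of the averages. Means are estimated by the same median of averages.

Let $Q$ have orthonormal columns, and let $\mathcal D$ be a finite set of unit vectors. The subroutine $\mathrm{Select}(\mathcal D,Q)$ adds the columns of $Q$ to $\mathcal D$. For every $3\le m\le2K$ and $\mathbf x\in\mathcal D^{m-1}$ it then computes

$$\hat b(\mathbf x)\in\arg\min\big\{\|b\|_1:\ \|\hat Tb-\hat{\mathcal C}_m(\cdot,\mathbf x)\|_\infty\le\lambda\big\}.\tag{2.4}$$

It returns the longest of the vectors $(I-QQ^\top)\hat b(\mathbf x)$.

Let $\mathcal P_L$ be the compact set of parameters $(\omega_k,m_k,\Xi)$ of centered $K$-class mixtures, in a given dimension at most $2K$, that satisfy

$$\omega_k\ge1/L,\qquad\|m_k\|\le L,\qquad\|m_k-m_l\|\ge1/L\ \ (k\ne l),\qquad L^{-1}I\preceq\Xi\preceq LI .$$

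We call the procedure CUPID, for **CU**mulant **P**ursuit of d**I**scriminant **D**irections.

---

**Algorithm 1** (CUPID). Start with an empty matrix $Q$. Each execution of a numbered step uses a new fold.

Repeat at most $K-1$ times:

1. Put $\hat\Psi=\hat T-\hat TQ(Q^\top\hat TQ)^{-1}Q^\top\hat T$. Maximize $\langle\hat\Psi,H\rangle-\lambda|H|_1$ over $H\succeq0$ with $\operatorname{tr}H=1$, to within $\lambda$. Let $h_1,\dots,h_p$ be orthonormal eigenvectors of the solution $\hat H$.
2. Compute $g=\mathrm{Select}(\{e_1,\dots,e_p,h_1,\dots,h_p\},Q)$. If $g=0$, leave the loop.
3. Compute $g'=\mathrm{Select}(\{g/\|g\|\},Q)$. If $\|g'\|\le\lambda^{1/4}$, leave the loop. Otherwise append the column $g'/\|g'\|$ to $Q$.

After the loop:

4. Estimate the mean of $Q^\top Z$ by $\hat m$, and estimate its cumulants of orders $2,\dots,2K$. From a $\lambda$-net of $\mathcal P_L$, choose the point $(\hat\omega_k,\hat m_k,\hat\Xi)$ whose cumulants are entrywise closest to the estimates. Output $\hat G(z)=\arg\max_k\hat\psi_k(z)$, where

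$$\hat\psi_k(z)=\hat m_k^\top\hat\Xi^{-1}(Q^\top z-\hat m)-\tfrac12\hat m_k^\top\hat\Xi^{-1}\hat m_k+\log\hat\omega_k.\tag{2.5}$$

If any step is undefined, output a constant rule.

---

**Remark 1.** Step 1 applies the sparse principal component relaxation of [6] to the variance not explained by $Q$. Step 2 finds a rough new direction, and Step 3 refines it. The procedure is not told $s$, $r$, $\nu$ or the exponent. Its running time is polynomial in $n$ and $p$ for fixed $K$. We make no claim of practical speed.

## 3. Theoretical Analysis

Let $\Theta_p(s,\nu,M)$ be the set of mixtures with configuration $\nu$ that satisfy (1.2) and have $\mathcal B$ supported on at most $s$ coordinates. By $\mathcal N$ we always mean a compact set of configurations with given $K$ and $r$, for example a single configuration.

A nonzero subspace $W\subseteq\mathbb R^r$ partitions the classes into *fibres*: classes $k$ and $l$ share a fibre when $a_k-a_l\in W$. Let $t(W)$ be the largest $t\ge0$ such that, for every $w\in W$ and conditionally on every fibre, $w^\top a_Y$ has the same first $t$ moments as $N(0,w^\top\Lambda w)$. This number is finite because of the following fact, which one sees by integrating $\prod_i(x-x_i)^2$.

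**(F)** A law with at most $m$ atoms $x_i$ cannot share its first $2m$ moments with a nondegenerate normal law.

Call $W$ *maskable* if $1+w^\top\Lambda w\le\kappa$ for all unit $w\in W$. The *masking exponent* is

$$\alpha(\nu,\kappa)=\max\Big(\{2\}\cup\{t(W)+1:\ W\text{ is maskable}\}\Big).\tag{3.1}$$

### 3.1. Upper bounds

Two lemmas drive the analysis. The first says that, whatever subspace has been found, either a variance or a suitable cumulant exposes a new direction. For a subspace $V\subsetneq\mathbb R^r$, write $W_V=((I+\Lambda)V)^\perp$.

**Lemma 3.1** (Progress at the population level). *Let $\alpha$ be an integer with $\alpha(\nu,\kappa)\le\alpha$ on $\mathcal N$. There is $c_*>0$ such that, for every $\nu\in\mathcal N$ and every $V\subsetneq\mathbb R^r$, some unit $w\in W_V$ satisfies one of the following.*

*(a) $1+w^\top\Lambda w\ge\kappa+c_*$.*

*(b) $|\mathcal K_m(w^{\otimes i},v^{\otimes(m-i)})|\ge c_*$ for some $3\le m\le2K$, some $1\le i\le\min(\alpha,m)$, and some $v\in V$ with $\|v\|\le1$.*

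*In addition, every unit $w\in\mathbb R^r$ satisfies*

$$\max_{3\le m\le2K}|\mathcal K_m(w^{\otimes m})|\ge c_*.\tag{3.2}$$

The second lemma controls the sampling error. Let $\Psi$ be $\hat\Psi$ with $T$ in place of $\hat T$.

**Lemma 3.2** (Uniform accuracy). *Let $\nu\in\mathcal N$. If $L$ is large enough and $s\lambda$ is small enough, the following holds with probability at least $1-1/p$ throughout Algorithm 1. Every estimated mean or cumulant, and every entry of $\hat T$, $\hat TQ$ and $\hat\Psi$, is within $\lambda$ of its target. Every program (2.4) is feasible, and $\|\hat b(\mathbf x)-b(\mathbf x)\|\le8M\tau$.*

**Theorem 3.1.** *Let $\alpha$ be an integer with $\alpha(\nu,\kappa)\le\alpha$ on $\mathcal N$. For every $L\ge L_0(\mathcal N,M)$ there is $C$ with the following property. If $n\ge Cs^\alpha\log p$, then for every $\nu\in\mathcal N$ and every mixture in $\Theta_p(s,\nu,M)$, Algorithm 1 satisfies*

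$$R(\hat G)-R_{\rm opt}\le C\,\frac{s\log p}{n}\tag{3.3}$$

*with probability at least $1-1/p$.*

**Remark 2.** The parameter space of [4] also bounds the $\ell_1$ norm of the discriminant vector by a constant. We do not impose this, and the mixtures in our lower bound do not satisfy it. If all unit vectors of $\mathcal B$ have bounded $\ell_1$ norm, the factor $\sqrt s$ in case (b) of the proof becomes a constant, and $n\ge Cs^2\log p$ suffices for every configuration. The sparsity assumption $s=o(\sqrt{n/\log p})$ of [4] thus already gives (3.3) without a starting point.

With unlimited computation, $\kappa$ affects only the constants.

**Proposition 3.1.** *For every $\mathcal N$ and $M$ there are a constant $C$ and a rule, based on exhaustive search, that satisfies (3.3) with probability at least $1-1/p$ whenever $n\ge Cs\log p$.*

### 3.2. Lower bounds

We use the statistical query model of [11]. An algorithm, possibly randomized and adaptive, submits functions $\varphi:\mathbb R^p\to[0,1]$. The oracle $\mathrm{VSTAT}(n)$ may return any number within $\max\{1/n,\sqrt{x(1-x)/n}\}$ of $x=\mathbb E\varphi(Z)$. This is the accuracy of an average of $n$ observations, and the number of queries stands for running time.

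**Theorem 3.2.** *For every $\nu$ and $M$ there is $c>0$ with the following property. Let $4s^2\le p$, let $D\ge12K$ be an integer, and suppose that*

$$1\le n\le c\,(s/D)^{\alpha(\nu,\kappa)}.$$

*For every algorithm making at most $p^{D/4}$ queries, there are a mixture in $\Theta_p(s,\nu,M)$ and a $\mathrm{VSTAT}(n)$ oracle for which its output satisfies $R(\hat G)-R_{\rm opt}\ge c$ with probability at least $1-1/p$.*

Polynomially many queries correspond to constant $D$. The sample sizes in Theorems 3.1 and 3.2 then differ only by the factor $\log p$. The lower bound is unconditional within the query model, but it is not a statement about all polynomial-time algorithms.

### 3.3. Values of the exponent

**Theorem 3.3.** *Let $\kappa>1$ and $j=\#\{i:1+\rho_i>\kappa\}$.*

*(1) For fixed $\nu$, the exponent depends on $\kappa$ only through $j$. It is at least 3 if $j=0$, and equals 2 if $j=r$.*

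*(2) For each $0\le j\le K-1$, the largest exponent among $K$-class configurations with this value of $j$ is $2\lfloor K/(j+1)\rfloor$.*

*(3) If $K\ge3$ and the means are affinely independent, the exponent is 3 for $j=0$ and 2 for $j\ge1$.*

## 4. Two-class Gaussian Mixtures

For $K=2$ we have $r=1$, $\rho_1=\omega(1-\omega)\Delta^2$ and $|\mathcal K_3|=\omega(1-\omega)|1-2\omega|\Delta^3$. Together with (F), this gives (1.3). The constants in Theorem 3.1 deteriorate near the boundaries between the three phases. The next result is uniform across them. Define

$$\varepsilon=\big(1+\omega(1-\omega)\Delta^2-\kappa\big)_+,\qquad N(x)=\min\Big\{\frac{x^2}{\varepsilon^2},\ \frac{x^3}{(1-2\omega)^2},\ x^4\Big\},$$

where division by zero gives $\infty$.

**Theorem 4.1.** *Let $(\omega,\Delta)$ range over a compact subset of $(0,1)\times(0,\infty)$. With constants uniform over this set, the conclusion of Theorem 3.1 holds when $n\ge CN(s)\log p$, and Theorem 3.2 holds with its condition on $n$ replaced by $1\le n\le cN(s/D)$.*

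For balanced classes the exponent therefore starts to fall when the variance ratio exceeds $\kappa$ by about $1/s$. If $\varepsilon=s^{-x}$ with $0\le x\le1$, it equals $2+2x$.

## 5. Extensions to Scattered Supports

The covariance matrices that force an exponent above 2 in Theorem 3.2 are built from the discriminant vectors. We now show that some such relation is necessary. Call $S$ *$(u,c_0)$-scattered* for $\Sigma$ if every row of $\Sigma$ has at most $u$ entries in the columns $S$ that exceed $c_0/s$ in absolute value.

We enlarge the set of vectors used in Step 2. Let $\Gamma=p^{-1}\mathbb Z\cap[-p,p]$. Consider all linear combinations, with coefficients in $\Gamma$, of the columns of $Q$ and at most $K$ coordinate vectors. For each choice $\xi_1,\dots,\xi_{2u+1}$ of such combinations, take the coordinatewise median of $\hat T\xi_1,\dots,\hat T\xi_{2u+1}$, using the fold of Step 1. Soft-threshold it at each positive level in $\Gamma$, normalize the nonzero results, and add them to the set. This adds $p^{O(Ku)}$ vectors.

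**Theorem 5.1.** *For every $\mathcal N$ and $M$ there is $c_0>0$ such that, for each fixed $u$, the modified procedure satisfies Theorem 3.1 with $n\ge Cs^2\log p$, whatever the masking exponent, on all mixtures whose support is $(u,c_0)$-scattered. The constants $L_0$ and $C$ may depend on $u$.*

**Remark 3.** Fix any $\Sigma$ satisfying (1.2). Each row has norm at most $M$, so at most $M^2s^2/c_0^2$ of its entries exceed $c_0/s$ in absolute value. A uniformly random set of size $s$ therefore fails to be scattered with probability at most

$$p\,\{M^2s^3/(c_0^2p)\}^{u+1}.$$

For $s\le p^{1/3-\eta}$ and $u=\lceil1/\eta\rceil$ this is $O(p^{-2})$. The discriminant vectors may be chosen after the support is drawn. If $\Sigma$ has at most $u$ nonzero entries per row, every support is scattered. The exponent 2 cannot be lowered in the query model, since the proof of Theorem 3.2 obtains it with $\Sigma=MI$ for every $\nu$.

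## 6. Proofs

### 6.1. Proof of Lemma 3.1

The main step turns vanishing cumulants into a statement about fibres.

**Lemma 6.1.** *Let $V\subsetneq\mathbb R^r$, $W=W_V$ and $t\ge1$. Suppose that $\mathcal K_m(w^{\otimes i},v^{\otimes(m-i)})=0$ for all $w\in W$, $v\in V$, $3\le m\le2K$ and $1\le i\le\min(t,m)$. Then $V=W^\perp$ and $t(W)\ge t$.*

*Proof.* Write $X=a_Y+\xi$ with $\xi$ standard normal, and take $w\in W$, $v\in V$. The variables $w^\top X$ and $v^\top X$ are centered and uncorrelated. The hypothesis with $i=1$ and the moment–cumulant formula give $\mathbb E[(w^\top X)\,g(v^\top X)]=0$ for all polynomials $g$ of degree at most $2K-1$.

Put $f(x)=\mathbb Eg(x+v^\top\xi)$. The map $g\mapsto f$ is a bijection of this space of polynomials, and Gaussian integration by parts yields

$$\mathbb E[(w^\top a_Y)f(v^\top a_Y)]+(w^\top v)\,\mathbb Ef'(v^\top a_Y)=0.$$

By Hermite interpolation we may choose $f=0$ and $f'=1$ at all the points $v^\top a_k$. Hence $w^\top v=0$. Counting dimensions gives $V=W^\perp$, and it follows that $w^\top\Lambda v=0$.

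Let $G\sim N(0,w^\top\Lambda w)$ be independent of $Y$. The pairs $(w^\top a_Y,v^\top a_Y)$ and $(G,v^\top a_Y)$ have the same joint cumulants of bidegree $(i,l)$ for $i\le t$ and $i+l\le2K$. They therefore have the same moments in this range.

Let $F$ be the number of fibres, and choose $v\in W^\perp$ taking different values on different fibres. The indicator of a fibre is then a polynomial in $v^\top a_Y$ of degree at most $F-1$. Consequently

$$t(W)\ge\min\{t,\ 2K-F+1\}.$$

Some fibre has at most $K/F$ classes, so (F) gives $t(W)<2K/F\le2K-F+1$. The minimum must therefore be $t$. ∎

For given $(\nu,V)$, consider the largest of the numbers $1+w^\top\Lambda w-\kappa$ and $|\mathcal K_m(w^{\otimes i},v^{\otimes(m-i)})|$ allowed in (a) and (b). If it were zero, $W_V$ would be maskable and Lemma 6.1 would give $t(W_V)\ge\alpha$, contradicting (3.1). So it is positive. It is continuous on the product of $\mathcal N$ with each Grassmannian, and is bounded below by compactness. Similarly, the left side of (3.2) is positive by (F), and hence bounded below. ∎

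### 6.2. Proof of Lemma 3.2

Condition on the earlier folds. This fixes $Q$, the set $\mathcal D$ and the vectors $b(\mathbf x)$, which have bounded norm by (2.2). At most $p^C$ scalar quantities are involved.

For a unit vector $x$, the variable $x^\top(Z-\mu)$ has bounded sub-Gaussian norm. The variable in (2.3) does not depend on $\mu$, so its variance is bounded. By Chebyshev's and Hoeffding's inequalities, each median has error at most $C\sqrt{L\log p/n}$ outside an event of probability $p^{-L/8}$. By Bernstein's inequality, for fixed $x,y$ of bounded norm and any fixed $c'\in(0,1)$, we have $|x^\top(\hat T-T)y|\le c'\lambda$ outside an event of probability $Cp^{-cL^2}$.

Each entry of $\hat\Psi$ is a locally Lipschitz function of boundedly many such bilinear forms. For large $L$, a union bound gives the entrywise claims and also $\|\hat Tb(\mathbf x)-\hat{\mathcal C}_m(\cdot,\mathbf x)\|_\infty\le\lambda$.

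Thus $b(\mathbf x)$ is feasible. Put $h=\hat b(\mathbf x)-b(\mathbf x)$. Then $\|\hat Th\|_\infty\le2\lambda$, and minimality gives $\|h\|_1\le2\|h_S\|_1\le2\sqrt s\|h\|$. Hence

$$M^{-1}\|h\|^2\le h^\top Th\le2\lambda\|h\|_1+\lambda\|h\|_1^2\le4\tau\|h\|+4s\lambda\|h\|^2 .$$

For $s\lambda\le1/(8M)$ we obtain $\|h\|\le8M\tau$. ∎

### 6.3. Proof of Theorem 3.1

We need two standard facts for the last step. The first is a version of moment identifiability [13, 18].

**Lemma 6.2.** *If two points of $\mathcal P_L$ have cumulants of orders $2,\dots,2K$ within $\epsilon$ of each other, then after relabeling their parameters are within $C\epsilon$.*

*Proof.* Moments are polynomials in cumulants, so we may work with moments up to order $2K$.

We first show that these determine the parameters. Project two mixtures with equal moments on a direction, obtaining variances $\sigma^2\ge\sigma'^2$ and mixing laws $P,P'$. Then $P*N(0,\sigma^2-\sigma'^2)$ and $P'$ share $2K$ moments. Integrating $\prod_k(x-x_k')^2$, where the $x_k'$ are the atoms of $P'$, shows that $\sigma=\sigma'$ and that $P$ is supported on these atoms. Interpolation gives $P=P'$. As the direction is arbitrary, the parameters agree up to relabeling.

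Next, the differential of the moment map is injective. Let $(\dot\omega_k,\dot m_k,\dot\Xi)$ lie in its kernel, and take a direction $y$ for which the points $x_k=y^\top m_k$ are distinct. For every polynomial $f$ of degree at most $2K$,

$$\sum_k\Big\{\dot\omega_kf(x_k)+\omega_k(y^\top\dot m_k)f'(x_k)+\tfrac12\omega_k(y^\top\dot\Xi y)f''(x_k)\Big\}=0.$$

Taking $f=\prod_k(x-x_k)^2$ gives $y^\top\dot\Xi y=0$. Hermite interpolation then gives $\dot\omega_k=0$ and $y^\top\dot m_k=0$. Such $y$ are dense, so the kernel is trivial.

If the lemma failed, there would be pairs of points whose ratio of moment distance to parameter distance tends to zero. After passing to a subsequence and relabeling, both points converge to one limit. Their normalized differences then accumulate at a nonzero vector of the kernel, a contradiction. ∎

Fisher's rule maximizes the scores $\psi_k(z)=a_k^\top B^\top(z-\mu)-\|a_k\|^2/2+\log\omega_k$.

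**Lemma 6.3.** *If $\hat\psi_k(z)-\psi_k(z)=x_k^\top(z-\mu)+y_k$ with $\|x_k\|+|y_k|\le\epsilon$ for all $k$, then the rule $\arg\max_k\hat\psi_k$ has excess error at most $C\epsilon^2$.*

*Proof.* We may assume that $\epsilon$ is small. For $k\ne l$, put $U=\psi_k-\psi_l$ and $U'=\hat\psi_k-\hat\psi_l-U$. Where Fisher's rule chooses $k$ and the other rule chooses $l$, we have $0\le U\le|U'|$, and the two posterior probabilities differ by at most $U$.

Given $Y$, the pair $(U,U')$ is Gaussian with $\operatorname{Var}U\ge c$. Write $U'=bU+U''$ with $U''$ independent of $U$. Then $|b|\le C\epsilon\le1/2$ and $\mathbb EU''^2\le C\epsilon^2$. Since $U$ has bounded density, the pair $(k,l)$ contributes at most $\mathbb E[|U|\,1\{|U|\le2|U''|\}]\le C\epsilon^2$. ∎

We also use the following observation.

**(S)** If $Q$ has full column rank and its range contains $\mathcal B$, then (2.5), evaluated at the true parameters of $Q^\top Z$, equals $\psi_k$.

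Indeed, if $B=QE$, then $\Xi=Q^\top\Sigma Q$ and $m_k=\Xi Ea_k$, and (S) follows by substitution.

*Proof of Theorem 3.1.* Work on the event of Lemma 3.2. Put $\delta=\lambda s^{\alpha/2}$, so that $s\lambda\le\delta$ and $\tau=\delta s^{-(\alpha-1)/2}$. The assumption on $n$ makes $\delta$ as small as we wish. No constant below depends on $\delta$.

Let $\bar Q=P_{\mathcal B}Q$. We show by induction that the algorithm appends exactly $r$ columns and maintains $\|Q-\bar Q\|\le C\tau$. The constant may grow from one round to the next, but there are fewer than $K$ rounds.

Suppose that $Q$ has $d<r$ columns and satisfies this bound. Let $V$ be the range of $A\bar Q$, which has dimension $d$, and let $W=W_V$. For each $v\in V$ of bounded norm there is a vector $\gamma$ of bounded norm with

$$Bv=\bar Q\gamma,\qquad v=AQ\gamma+O(\tau).\tag{6.1}$$

*The output of Select.* Every vector $(I-QQ^\top)\hat b(\mathbf x)$ is within $C\tau$ of $\mathcal B$. For unit $w\in W$, the functional $b\mapsto w^\top(I+\Lambda)Ab$ has bounded norm and vanishes on the columns of $\bar Q$. By (2.2), its value at $b(\mathbf x)$ is $\mathcal K_m(w,Ax_2,\dots,Ax_m)$. So for every tuple examined, the output of Select has norm at least

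$$c\,|\mathcal K_m(w,Ax_2,\dots,Ax_m)|-C\tau.\tag{6.2}$$

*Pivots.* Call a unit vector $x$ a *pivot* if $\operatorname{dist}(Ax,V)$ is at least a positive constant. We claim that if $\mathcal D$ contains a pivot, the output of Select has norm at least $c$.

Write $Ax=w+v$ with $w\in W$ and $v\in V$. This decomposition is orthogonal for the form $I+\Lambda$, so $c\le\|w\|\le C$ and $\|v\|\le C$. By (3.2), $|\mathcal K_m(w/\|w\|,w,\dots,w)|\ge c$ for some $m$. Substitute $w=Ax-AQ\gamma+O(\tau)$ in the last $m-1$ arguments and expand. Some tuple formed from $x$ and the columns of $Q$ makes (6.2) at least $c$, which proves the claim.

*The first call.* We show that

$$\|g\|\ge c\tau/\delta.\tag{6.3}$$

Suppose that case (a) of Lemma 3.1 holds. For unit $x$ we have $x^\top\Psi x=\min_\gamma(x-Q\gamma)^\top T(x-Q\gamma)$. Replacing $Q$ by $\bar Q$ changes the minimum by $O(\tau)$, since both minimizers are bounded. By (2.1),

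$$x^\top\Psi x=x^\top\Sigma x-\|Ax\|^2+\min_{v\in V}(Ax-v)^\top(I+\Lambda)(Ax-v)+O(\tau).\tag{6.4}$$

In particular,

$$x^\top\Psi x\le M+C\operatorname{dist}(Ax,V)^2+C\tau.\tag{6.5}$$

For $x_*=Bw/\|Bw\|$, the first two terms in (6.4) cancel and the minimum is attained at $v=0$. Since $\kappa=M^2$,

$$x_*^\top\Psi x_*\ge\frac{1+w^\top\Lambda w}{\|Bw\|^2}-C\tau\ge M+\frac{c_*}{M}-C\tau.\tag{6.6}$$

Moreover $|x_*x_*^\top|_1\le s$, so

$$\langle\Psi,\hat H\rangle\ge\langle\hat\Psi,\hat H\rangle-\lambda|\hat H|_1\ge x_*^\top\Psi x_*-3s\lambda.\tag{6.7}$$

The left side is a convex combination of the numbers $h_i^\top\Psi h_i$. By (6.5)–(6.7), some $h_i$ is a pivot. Hence $\|g\|\ge c$, which implies (6.3).

Suppose instead that case (b) holds. We have $w=\sum_j(Bw)_jAe_j$ and $\|Bw\|_1\le\sqrt{Ms}$. Expand $i-1$ copies of $w$ in this way, and expand the copies of $v$ by (6.1). Some tuple of coordinate vectors and columns of $Q$ then satisfies

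$$|\mathcal K_m(w,Ax_2,\dots,Ax_m)|\ge cs^{-(i-1)/2}\ge c\tau/\delta .$$

Now (6.2) gives (6.3).

*The second call.* By (6.3), $x=g/\|g\|$ is within $C\delta$ of $\mathcal B$, so $\|x-BAx\|\le C\delta$. Let $v=P_VAx$. Since $Q^\top x=0$, (6.1) gives $\|x-Bv\|\ge x^\top(x-Bv)\ge1-C\tau$. Therefore $\sqrt M\|Ax-v\|\ge1-C\delta$, and $x$ is a pivot. It follows that $\|g'\|\ge c>\lambda^{1/4}$. A column is appended, and it is within $C\tau$ of $\mathcal B$. This completes the induction step.

*Stopping and fitting.* When $d=r$, the columns of $\bar Q$ span $\mathcal B$. Any further output of Select has norm at most $C\tau\le C\lambda^{1/2}\le\lambda^{1/4}$, so no further column is appended.

The centered law of $Q^\top Z$ has means $(AQ)^\top a_k$ and covariance $Q^\top\Sigma Q$. The singular values of $AQ$ lie between $M^{-1/2}/2$ and $M^{1/2}$, so these parameters belong to $\mathcal P_L$ for large $L$. By Lemmas 3.2 and 6.2, Step 4 recovers them within $C\lambda$, up to relabeling. They are within $C\tau$ of the centered parameters of $\bar Q^\top Z$, to which (S) applies. Also $Q^\top z-\hat m=Q^\top(z-\mu)+O(\lambda)$. Lemma 6.3 with $\epsilon=C\tau$ now gives (3.3). ∎

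### 6.4. Proof of Proposition 3.1

For each set of $\min(2s,p)$ coordinates, take a $1/(4K)$-net of the unit vectors supported there. The union of these nets has at most $e^{Cs\log p}$ points. Using medians over $\lceil Cs\log p\rceil$ blocks, we estimate $\mathcal C_m(x^{\otimes m})$ for all net points $x$ and all $1\le m\le2K$ within $\epsilon=C\sqrt{s\log p/n}$, with probability at least $1-1/p$.

Choose any mixture in $\bigcup_{\nu\in\mathcal N}\Theta_p(s,\nu,M)$ that fits all these estimates within $\epsilon$, and output its Fisher rule. Let $\mathcal B'$ be its discriminant space.

The operator norm of a symmetric tensor is attained on the diagonal. The usual net argument therefore shows that the cumulant tensors of the true and fitted mixtures differ by at most $4\epsilon$ on $\mathcal B+\mathcal B'$. Project both mixtures on an orthonormal basis of this space. Mahalanobis distances between classes are preserved, so both centered projections belong to $\mathcal P_L$ for large $L$. Lemma 6.2, (S) and Lemma 6.3 finish the proof. ∎

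### 6.5. Proof of Theorem 3.2

The proof combines the hidden-direction method of [8], the polynomial designs of [15], and the counting argument of [16, 11]. Write $\alpha=\alpha(\nu,\kappa)$, which is at most $2K$ by (F). Since $n\ge1$, a small $c$ forces $s/D$, and hence $p$, to be large.

*Construction.* If $\alpha\ge3$, choose a maskable $W$ with $t(W)=\alpha-1$. Put $J=(I+\Lambda_W)^{-1/2}$, where $\Lambda_W$ is the compression of $\Lambda$ to $W$. If $\alpha=2$, take $W=\mathbb R^r$ and $J=I$. In both cases $\kappa^{-1}I\preceq J^2\preceq I$.

Let $X_1$ and $X_2$ be the components of $X$ in $W^\perp$ and $W$, in orthonormal coordinates. They are independent given the fibre. Hence, conditionally on $X_1$, the moments of $JX_2$ of degree below $\alpha$ are those of a standard normal vector.

Choose a prime $q$ with $p/(4s)<q\le p/(2s)$, so that $q>\sqrt p/2\ge s$. Label $sq$ of the last $p-\dim W^\perp$ coordinates by $\{1,\dots,s\}\times\mathbb F_q$. Put $s'=\lfloor s/r\rfloor$, and choose $\dim W$ disjoint blocks of size $s'$ in $\{1,\dots,s\}$.

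For each of the $q^D$ polynomials $f$ over $\mathbb F_q$ of degree below $D$, define a matrix $U_f$. Its $l$th column equals $s'^{-1/2}$ at the positions $(i,f(i))$ with $i$ in block $l$, and is zero elsewhere. The columns are orthonormal. For $f\ne f'$, the matrix $U_f^\top U_{f'}$ is diagonal with entries in $[0,D/s']$.

With $\xi$ an independent standard normal vector, define laws of $(Z,Y)$ by

$$\mathbb P_f:\ Z=\sqrt M\big(X_1,\ U_fJX_2+(I-U_fU_f^\top)\xi\big),\qquad\mathbb P_0:\ Z=\sqrt M(X_1,\xi).$$

Under $\mathbb P_f$ the configuration is $\nu$, and the within-class eigenvalues lie in $[M/\kappa,M]=[M^{-1},M]$. The discriminant space is spanned by the first $\dim W^\perp$ coordinates and the columns of $U_f$. Thus $\mathbb P_f\in\Theta_p(s,\nu,M)$.

*Correlations.* Let $\mathcal L_f$ and $\bar{\mathcal L}_f$ be the likelihood ratios of $\mathbb P_f$ to $\mathbb P_0$ for $(Z,Y)$ and for $Z$ alone. Their second moments under $\mathbb P_0$ are at most a constant $C_0$, because $\kappa^{-1}I\preceq J^2\preceq I$.

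Expand them in orthonormal Hermite polynomials $H_{\mathbf i}(U_f^\top\xi)$. The coefficients are functions of $Y$ and of $X_1$, respectively, and do not depend on $f$. The constant terms equal one. For $\bar{\mathcal L}_f$, the terms with $1\le|\mathbf i|<\alpha$ vanish. Since

$$\mathbb EH_{\mathbf i}(U_f^\top\xi)H_{\mathbf i'}(U_{f'}^\top\xi)=1\{\mathbf i=\mathbf i'\}\prod_l(U_f^\top U_{f'})_{ll}^{\,i_l},$$

we obtain, for $f\ne f'$,

$$|\mathbb E_0(\mathcal L_f-1)(\mathcal L_{f'}-1)|\le C\frac Ds,\qquad|\mathbb E_0(\bar{\mathcal L}_f-1)(\bar{\mathcal L}_{f'}-1)|\le C\Big(\frac Ds\Big)^\alpha.\tag{6.8}$$

We use the following counting fact. Suppose that a family of vectors has squared norms at most $C_0$ and pairwise inner products at most $t^2/2$ in absolute value. Then at most $2C_0/t^2$ of them have inner product exceeding $t$ in absolute value with a given vector of norm at most one. Indeed, if $m$ of them do, their signed sum gives $m^2t^2\le mC_0+m^2t^2/2$.

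*Queries.* Fix the algorithm's randomness and answer every query $\varphi$ by $x_0=\mathbb E_0\varphi$. Suppose this answer is invalid for $\mathbb P_f$, and put $x=\mathbb E_f\varphi$. Then

$$\operatorname{Var}_0\varphi\le x_0(1-x_0)\le x(1-x)+|x-x_0|<2n(x-x_0)^2 .$$

So the standardized query has inner product exceeding $(2n)^{-1/2}$ in absolute value with $\bar{\mathcal L}_f-1$. By (6.8), the assumption on $n$ and the counting fact, this happens for at most $4C_0n\le Cp^K$ polynomials $f$ per query.

*The output.* Let $R_1$ be the Bayes error for predicting $Y$ from $X_1$. We claim that $R_1>R_{\rm opt}$. Take a nonzero $w\in W$. Far along any line parallel to $w$, Fisher's rule selects a class maximizing $w^\top a_k$ at one end and a class minimizing it at the other. These classes differ, whereas a rule based on $X_1$ is constant on the line. Fisher's rule is almost everywhere unique, so the claim follows by Fubini's theorem.

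Put $t=(R_1-R_{\rm opt})/2$, and let $G$ be the output under the answers above. For every permutation $\pi$ we have $\mathbb P_0(G(Z)\ne\pi(Y))\ge R_1$. Apply the counting fact to the indicator of this event and the vectors $\mathcal L_f-1$. For all but $C$ polynomials $f$, the rule $G$ has excess error at least $t$ under $\mathbb P_f$.

For each $f$, let the oracle return $\mathbb E_0\varphi$ when this is valid, and $\mathbb E_f\varphi$ otherwise. Since $q\ge p^{5/12}$ for large $p$, the algorithm has excess error below $t$ for a fraction of the polynomials that is at most

$$Cp^{D/4+K}q^{-D}\le Cp^{K-D/6}\le1/p .$$

Averaging over the algorithm's randomness yields the required $f$. ∎

### 6.6. Proof of Theorem 3.3

(1) If $t(W)\ge1$, then $\mathbb E[P_Wa_Y\mid P_{W^\perp}a_Y]=0$, so $W$ is invariant under $\Lambda$. Such a $W$ is maskable exactly when it lies in the span of the last $r-j$ eigenvectors. This proves the first claim and the case $j=r$. For $j=0$, note that $t(\mathbb R^r)\ge2$.

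(2) A maskable $W$ has $\dim W^\perp\ge j$ by the Courant–Fischer theorem. The points $P_{W^\perp}a_k$ have mean zero and span $W^\perp$, so there are at least $j+1$ fibres. One of them has at most $m=\lfloor K/(j+1)\rfloor$ classes, and (F) gives $t(W)+1\le2m$.

For attainment when $m=1$, take a sufficiently dilated configuration with $r=j$. When $m\ge2$, split the classes into $j+1$ groups of size at least $m$. In $\mathbb R^j\times\mathbb R$, place the groups over the vertices of a large centered simplex in $\mathbb R^j$. Give the last coordinate in each group the Gauss–Hermite rule for $N(0,\kappa-1)$, with one node per class. Each rule matches at least $2m-1$ moments. The last axis is maskable, and the other $j$ variance ratios exceed $\kappa$.

(3) Suppose $t(W)\ge2$. Each fibre has nonsingular conditional covariance on $W$, so the differences within it span $W$. Two such fibres would contradict affine independence. Hence $W=\mathbb R^r$, which is maskable only when $j=0$.

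Choose $k$ with $\omega_k<1/2$. By affine independence, $1\{Y=k\}-\omega_k$ is a linear function of $a_Y$. Its third moment $\omega_k(1-\omega_k)(1-2\omega_k)$ is nonzero, so $t(\mathbb R^r)=2$. ∎

### 6.7. Proof of Theorem 4.1

For the upper bound, put $\delta=\lambda\sqrt{N(s)}$. Since $N(s)\ge cs^2$, we have $s\lambda\le C\delta$. The bound (3.2) is uniform on the compact set. It is therefore enough to verify (6.3) in the first round, where $Q$ is empty; the rest of Section 6.3 is unchanged. Here

$$\tau/\delta=\max\{\varepsilon s^{-1/2},\ |1-2\omega|s^{-1},\ s^{-3/2}\}.\tag{6.9}$$

By (6.2), (3.2) and the formula for $\mathcal K_3$, every $x$ in the set used in Step 2 gives

$$\|g\|\ge c\max\{|1-2\omega|\,|Ax|^2,\ |Ax|^3\}-C\tau .$$

Since $AB=1$, some coordinate has $|Ae_j|\ge(Ms)^{-1/2}$. This proves (6.3) when the maximum in (6.9) is one of the last two terms.

Otherwise $\varepsilon\ge1/s$ and $s\lambda=\delta\varepsilon$. With $Q$ empty, (6.4)–(6.6) have no $O(\tau)$ terms, and (6.6) holds with $\varepsilon$ in place of $c_*$. By (6.7), some $h_i$ has $|Ah_i|^2\ge c\varepsilon$. Since $\varepsilon^{3/2}\ge\varepsilon s^{-1/2}$, we again obtain (6.3).

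For the lower bound, use Section 6.5 with $W=\mathbb R$ and $J^2=\max\{(1+\rho_1)^{-1},\kappa^{-1}\}$. The variable $JX$ has mean zero, variance $1+\varepsilon/\kappa$, and third moment $O(|1-2\omega|)$. The second bound in (6.8) becomes

$$C\big\{\varepsilon^2(D/s)^2+(1-2\omega)^2(D/s)^3+(D/s)^4\big\}\le C/N(s/D).$$

The gap $R_1-R_{\rm opt}$ is positive and continuous in $(\omega,\Delta)$, hence bounded below. The rest of the argument applies as written. ∎

### 6.8. Proof of Theorem 5.1

Lemma 3.2 remains valid, because the added vectors number at most $p^C$ and are computed from earlier folds. For bounded $p$, the proof of Theorem 3.1 with $\alpha=2K$ gives the result, so assume that $p$ is large. Put $\delta=s\lambda$. As in Section 6.3, it suffices to show that $\|g\|\ge c$ in every round with $d<r$. Fix a small constant $\eta>0$ and consider three cases.

First, suppose that $|v^\top w|\ge\eta$ for some unit $v\in V$ and $w\in W$. By Lemma 6.1 with $t=1$ and compactness, case (b) of Lemma 3.1 holds with $i=1$ and a constant depending on $\eta$. Hence $\|g\|\ge c$.

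Second, suppose that $\operatorname{dist}(Ae_j,V)\ge\eta$ for some $j$. Then $e_j$ is a pivot, and again $\|g\|\ge c$.

In the remaining case, the identity $w^\top\Lambda v=-w^\top v$ gives $|w^\top\Lambda Ae_j|\le C\eta$ for all $j$ and all unit $w\in W$. Pairing $A^\top y$ with $By$ shows that

$$\|(A^\top y)_S\|\ge M^{-1/2}\|y\|\qquad\text{for all }y\in\mathbb R^r.\tag{6.10}$$

Thus, for small $\eta$, every set $F$ with $|F|\le2ur$ satisfies $\|(A^\top\Lambda w)_{S\setminus F}\|\ge\rho_r/(2\sqrt M)$. Equivalently, the map $x\mapsto P_W\Lambda Ax$ from $\mathbb R^{S\setminus F}$ onto $W$ has a right inverse of norm at most $2\sqrt M/\rho_r$.

Fix a unit vector $y\perp V$. Since $W^\perp=(I+\Lambda)V$, there are $x$ supported in $S\setminus F$ and $v\in V$ with

$$\Lambda Ax+(I+\Lambda)v=y,\qquad\|x\|_1\le C_1\sqrt s,\qquad\|v\|\le C,$$

where $C_1$ depends only on $\mathcal N$ and $M$. Replace $x$ by a basic solution of the problem of minimizing $\|x'\|_1$ over $x'\in\mathbb R^{S\setminus F}$ with $Ax'=Ax$. It then has at most $r$ nonzero entries.

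Repeating this construction gives pairs $(x_l,v_l)$, $l=1,\dots,2u+1$, in which the $x_l$ have disjoint supports. By (2.1),

$$T(x_l+Bv_l)=\Sigma x_l+A^\top y.$$

Let $\xi_l$ be $x_l+Q\gamma_l$, with $\gamma_l$ as in (6.1) and all coefficients rounded to $\Gamma$. Then

$$\|\hat T\xi_l-\Sigma x_l-A^\top y\|_\infty\le C\tau+C/p .$$

For each row $j$ of $\Sigma$, at least $u+1$ of the supports avoid its large entries. For these $l$ we have $|(\Sigma x_l)_j|\le C_1c_0/\sqrt s$. The coordinatewise median is therefore within $(C_1c_0+C\delta+Cp^{-1/2})/\sqrt s$ of $A^\top y$ in every coordinate. With $c_0=1/(16C_1\sqrt M)$, this error is at most $1/(8\sqrt{Ms})$.

Soft-threshold the median at a level in $\Gamma$ between $1/(8\sqrt{Ms})$ and $1/(4\sqrt{Ms})$, and call the result $h$. Each $h_j$ lies between $0$ and $(A^\top y)_j$, so $y^\top Ah\ge\|h\|^2$. Also $|h_j-(A^\top y)_j|\le1/(2\sqrt{Ms})$, so (6.10) gives $\|h\|\ge1/(2\sqrt M)$. Since $y\perp V$, the vector $h/\|h\|$ is a pivot, and $\|g\|\ge c$. ∎
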